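# SQP WITH A SHARED GRADIENT SAMPLE FOR NONCONVEX, NONSMOOTH CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP-GS method of Curtis and Overton draws a separate random sample for the objective and for each of $m$ constraints on $\mathbb R^n$, and its authors advise against using one sample for all of them. We study what happens if the sample is shared. The functions are assumed to be locally Lipschitz and continuously differentiable on an open set of full measure, and the Hessian approximations to be bounded, uniformly positive definite, and chosen before sampling. If the functions are semismooth or Clarke regular, then $n$ shared points suffice for every $m$: almost surely, either the objective values are unbounded below or all cluster points are stationary for the limiting penalty function. Without this hypothesis, $n+m$ points suffice, but for $n\ge3$ no number depending only on $n$ does. For $n\geq3$ and $m\ge2$, the bound $n+m$ is within two of optimal if the iterate perturbations that the method permits may be chosen adversarially. On a convex example, independent sampling stalls for a time exponential in $m$, while shared sampling is unaffected by $m$.

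**Key words.** nonsmooth optimization, constrained optimization, sequential quadratic programming, gradient sampling, semismoothness

**AMS subject classifications.** 49J52, 65K05, 90C26, 90C30, 90C55

## 1. Introduction.

Our subject is the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c^j(x)\le0,\quad j=1,\dots,m,\tag{1.1}$$

in which all functions are locally Lipschitz on $\mathbb R^n$ and continuously differentiable on an open set $\mathcal D$ of full measure. Curtis and Overton [7] treat (1.1) by combining sequential quadratic programming (SQP) with gradient sampling (GS). Their SQP-GS method models each function by a maximum of linearizations, whose slopes are the gradients at the iterate and at $p\ge n+1$ random points nearby.

Each function receives its own $p$ points, so an iteration visits $(m+1)p$ sample points. When all the functions come from one simulation or one eigenvalue decomposition, it would be much cheaper to evaluate them at the same $p$ points. This option is considered and discouraged in [7, section 2.1], and the survey [3, section 5.2] describes independent sampling as a key aspect of the method. The reason is that the analysis requires the sampled subproblem to approximate an ideal one built from all nearby gradients. A shared sample need not allow this: if the constraints vary only on disjoint sectors around a point, then $p$ samples detect at most $p$ of them.

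That is an obstacle to a proof, and it leaves open whether the method itself fails. *Does SQP-GS converge when its sample is shared?* Under the assumptions of section 3, the answer depends on the regularity of the functions.

- If each function is semismooth or Clarke regular, then $p\ge n$ suffices, however many constraints there are (Theorem 3.5). This covers convex, piecewise smooth, and locally Lipschitz semialgebraic functions.
- In general $p\ge n+m$ suffices (Theorem 3.5). However, for every $p$ there is a problem in $\mathbb R^3$, with exponentially many constraints in $p$, on which the method almost surely converges to a nonstationary point (Theorem 4.1).
- For $n\ge3$ and $m\geq2$, failure is possible whenever $p\le n+m-3$, if the set $\mathcal D$ and the perturbations that keep the iterates in it are chosen adversarially (Theorem 4.2).
- Independent sampling can be exponentially slower in $m$ than shared sampling (Proposition 5.1).

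The proof for semismooth functions does not approximate the ideal subproblem. We instead minimize a *nonconvex* model built from difference quotients, and place the sample around its minimizer. Semismoothness amounts to an approximate Euler identity, so at that minimizer the sampled linearizations of all $m+1$ functions are nearly exact simultaneously. The convex subproblem then has nearly the same solution as the nonconvex one.

We turn to related work. GS is due to Burke, Lewis, and Overton [4], and our treatment of cluster points follows Kiwiel [12]. The need for $\mathcal D$ to have full measure was pointed out in [3]; see [2] for a relaxation. One can avoid multiple samples by merging the functions, applying GS to a penalty function or using a maximum as in [10], but this gives up the separate constraint models that define SQP-GS. Semismoothness is used in [9] to find a new subgradient along a given direction, and well-placed samples for a single finite maximum are studied in [11]. Our bound $n+m$ uses the argument behind the Shapley–Folkman lemma [15], and the counterexamples use the pyramid construction of Cellina [5]. We know of no earlier convergence theorem or counterexample for SQP-GS with a shared sample.

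Section 2 states the algorithm and section 3 proves convergence. Section 4 contains the counterexamples, section 5 compares the two ways of sampling, and section 6 concludes.

## 2. SQP-GS with a shared sample.

### 2.1. Search direction calculation.

Write $c^0:=f$ and $C:=(c^0,\dots,c^m)$. Let $\partial$ denote the Clarke subdifferential, $\mathbb B_\epsilon(x)$ the closed Euclidean ball, and $t_+:=\max\{t,0\}$. For $\rho\ge0$ and $s\in\mathbb R^{m+1}$, put

$$\Theta_\rho(s):=\rho s^0+\sum_{j=1}^m(s^j)_+=\max_{\lambda\in\Lambda_\rho}\lambda^Ts,\qquad \Lambda_\rho:=\{\rho\}\times[0,1]^m .$$

This function is convex, Lipschitz, and nondecreasing in each coordinate. The penalty function is $\phi_\rho:=\Theta_\rho\circ C=\rho f+v$, where $v:=\sum_{j\ge1}(c^j)_+$.

Given a point $x$, vectors $a_0,\dots,a_m$, a matrix $H\succ0$, and a finite set $Y\subset\mathcal D$, define

$$q(d):=\Theta_\rho\big(C(x)+s(d)\big)+\tfrac12d^THd,\qquad s^j(d):=\max\Big\{a_j^Td,\ \max_{y\in Y}\nabla c^j(y)^Td\Big\}.\tag{2.1}$$

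Let $d(Y)$ be the minimizer of $q$, and let $\Delta(Y):=\phi_\rho(x)-q(d(Y))$. Both depend continuously on $x$, $H$, the $a_j$, and the sampled gradients. Strong convexity gives

$$\Delta(Y)\ge\tfrac12d(Y)^THd(Y).\tag{2.2}$$

For $x\in\mathcal D$ and $a_j=\nabla c^j(x)$, minimizing $q$ is subproblem (2.6) of [7] with all sample sets equal to $\{x\}\cup Y$. In this case convexity of $\Theta_\rho$ shows that the directional derivative of $\phi_\rho$ along $d(Y)$ is at most $-\Delta(Y)$.

### 2.2. Algorithm description.

The following is the method of [7] with a shared sample. We make the decrease condition strict, so that the replacement point in step 5 always exists.

**Algorithm 2.1.**

1. Choose $\epsilon,\rho,\theta,\nu>0$, constants $\eta,\gamma,\beta_\epsilon,\beta_\rho,\beta_\theta\in(0,1)$, a sample size $p\ge1$, and $x_0\in\mathcal D$. Set $k\leftarrow0$.
2. Choose $H_k\succ0$. Then draw a set $Y_k$ of $p$ independent uniform points of $\mathbb B_\epsilon(x_k)$.
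3. Compute $d_k:=d(Y_k)$ and $\Delta_k:=\Delta(Y_k)$ from (2.1), with $x=x_k$, $a_j=\nabla c^j(x_k)$, and $H=H_k$.
4. If $\Delta_k\le\nu\epsilon^2$, multiply $\theta$ by $\beta_\theta$ when $v(x_k)\le\theta$, and multiply $\rho$ by $\beta_\rho$ otherwise. Then multiply $\epsilon$ by $\beta_\epsilon$, set $\alpha_k\leftarrow0$ and $x_{k+1}\leftarrow x_k$, and go to step 6.
5. Let $\alpha_k$ be the largest element of $\mathcal A:=\{1,\gamma,\gamma^2,\dots\}$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$\phi_\rho(x_{k+1})<\phi_\rho(x_k)-\eta\alpha_k\Delta_k.\tag{2.3}$$
If this point is not in $\mathcal D$, replace it by any $x_{k+1}\in\mathcal D$ satisfying (2.3) and
$$\|x_k+\alpha_kd_k-x_{k+1}\|\le\min\{\alpha_k,\epsilon\}\|d_k\|.\tag{2.4}$$
6. Increase $k$ by one and return to step 2.

Almost surely all sample points lie in $\mathcal D$, and we assume this from now on. We write $\epsilon_k$ and $\rho_k$ for the parameter values at the start of iteration $k$.

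## 3. Global convergence.

*Assumption* 3.1. The functions $c^0,\dots,c^m$ are locally Lipschitz on $\mathbb R^n$ and continuously differentiable on the open set $\mathcal D$ of full measure.

*Assumption* 3.2. There are constants $\overline\xi\ge\underline\xi>0$ with $\underline\xi I\preceq H_k\preceq\overline\xi I$ for all $k$. Conditionally on all earlier choices, including $H_k$, the sample $Y_k$ has the distribution in step 2.

The safeguarded quasi-Newton matrices of [7, section 4] are of this kind. We use the stationarity notion of [7], written with multipliers.

**Definition 3.3.** *A point $x$ is* stationary *for $\phi_\rho$ if $0\in\sum_{j=0}^m\lambda^j\partial c^j(x)$ for some $\lambda\in\Lambda_\rho$ with $\lambda^TC(x)=\phi_\rho(x)$.*

**Definition 3.4.** *A locally Lipschitz function $\psi$ is* semismooth on average *at $x$ if*

$$\lim_{t\downarrow0}\int_{\mathbb B_1(0)}|e_t(u)|\,du=0,\qquad e_t(u):=\nabla\psi(x+tu)^Tu-\frac{\psi(x+tu)-\psi(x)}t .$$

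By scaling, the same limit then holds over every ball. Our main convergence result follows.

**Theorem 3.5.** *Let Assumptions* 3.1 *and* 3.2 *hold, and suppose that either*

(i) *$p\ge n$ and $c^0,\dots,c^m$ are semismooth on average at every point, or*

(ii) *$p\ge n+m$.*

*Then, with probability one, either $\inf_kf(x_k)=-\infty$ or all of the following hold:*

(a) *$\epsilon_k\to0$.*

(b) *Every cluster point of $\{x_k\}$ is stationary for $\phi_{\rho_*}$, where $\rho_*:=\lim\rho_k$.*

(c) *If $\rho_*>0$, then $v(x_k)\to0$ along the iterations in which $\epsilon$ is reduced.*

The first lemma shows that hypothesis (i) is mild.

**Lemma 3.6.** *The functions that are semismooth on average at $x$ form a vector space. It contains every locally Lipschitz function that is semismooth or Clarke regular at $x$.*

*Proof.* The first claim holds because $e_t$ is linear in $\psi$. If $\psi$ is semismooth in the sense of Mifflin [13], then $\psi(y)-\psi(x)-g^T(y-x)=o(\|y-x\|)$ uniformly over $g\in\partial\psi(y)$; see [14]. Hence $e_t\to0$ uniformly.

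If $\psi$ is regular, then $h_t(u):=(\psi(x+tu)-\psi(x))/t$ converges to the Clarke directional derivative $\psi^\circ(x;u)$. Upper semicontinuity of $\partial\psi$ gives $\limsup_{t\downarrow0}e_t(u)\le0$, so $\int(e_t)_+\to0$ by bounded convergence. The divergence theorem gives

$$\int_{\mathbb B_1(0)}e_t=\int_{\|u\|=1}h_t-(n+1)\int_{\mathbb B_1(0)}h_t .$$

This tends to zero because $\psi^\circ(x;\cdot)$ is positively homogeneous. Finally, $|e_t|=2(e_t)_+-e_t$. ∎

Locally Lipschitz semialgebraic functions are semismooth [1], so they are covered.

For the next three lemmas, fix $x\in\mathbb R^n$, vectors $a_j\in\partial c^j(x)$, a matrix $H$ obeying the bounds in Assumption 3.2, and $\rho,\epsilon>0$. Call a nonempty finite set $Y\subset\mathcal D\cap\operatorname{int}\mathbb B_\epsilon(x)$ *good* if

$$\Delta(Y)<\nu\epsilon^2\qquad\text{or}\qquad\phi_\rho(x+t\,d(Y))<\phi_\rho(x)-\eta t\Delta(Y)\ \text{ for some }t\in\mathcal A.\tag{3.1}$$

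We will only use small $t$. Multiplying $C$ by a smooth cutoff equal to one near $\mathbb B_\epsilon(x)$, we may therefore assume that it is globally Lipschitz. The functions

$$h_t(u):=\big(C(x+tu)-C(x)\big)/t$$

then have a common Lipschitz constant. Below, $r$ is a small parameter, and the constants in $O(\cdot)$ depend only on the fixed data.

**Lemma 3.7.** *Suppose that for every $r\in(0,1)$ there are $t\in\mathcal A\cap(0,r]$, a nonempty finite set $Y\subset\mathcal D\cap\operatorname{int}\mathbb B_\epsilon(x)$, and vectors $\lambda\in\Lambda_\rho$, $\hat s\in\mathbb R^{m+1}$, $g\in\mathbb R^n$, and $\hat d=O(1)$ such that*

$$\max\{s^j(\hat d),\,h^j_t(\hat d)\}\le\hat s^j+O(r),\qquad j=0,\dots,m,\tag{3.2}$$

$$g\in\sum_{j=0}^m\lambda^j\operatorname{conv}\big(\{a_j\}\cup\nabla c^j(Y)\big),\qquad g+H\hat d=O(r),\tag{3.3}$$

$$\Theta_\rho(C(x)+\hat s)\le\lambda^TC(x)+g^T\hat d+O(r).\tag{3.4}$$

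*Then $Y$ is good when $r$ is sufficiently small.*

*Proof.* Let $\hat q:=\Theta_\rho(C(x)+\hat s)+\frac12\hat d^TH\hat d$. By (3.2), $q(\hat d)\le\hat q+O(r)$. By (3.3) and (3.4), for all $d$,

$$q(d)\ge\lambda^TC(x)+g^Td+\tfrac12d^THd\ge\hat q-O(r)(1+\|d-\hat d\|)+\tfrac12\underline\xi\|d-\hat d\|^2 .$$

It follows that $d(Y)=\hat d+O(\sqrt r)$ and $\hat q\le\phi_\rho(x)-\Delta(Y)+O(r)$. Using (3.2) again, we have $h^j_t(d(Y))\le\hat s^j+O(\sqrt r)$. Convexity and monotonicity of $\Theta_\rho$ now yield

$$\phi_\rho(x+t\,d(Y))\le(1-t)\phi_\rho(x)+t\,\Theta_\rho\big(C(x)+h_t(d(Y))\big)\le\phi_\rho(x)-t\big(\Delta(Y)-O(\sqrt r)\big).$$

Once the error term is less than $(1-\eta)\nu\epsilon^2$, one of the alternatives in (3.1) holds. ∎

The next lemma is the heart of the analysis. It uses a standard variant of Carathéodory's theorem: if $g\in\operatorname{conv}S\subset\mathbb R^n$ and $g_0\in\mathbb R^n$, then $g$ is a convex combination of $g_0$ and at most $n$ points of $S$. (Take a simplex with vertices in $S$ that contains $g$, and follow the ray from $g_0$ through $g$ to its boundary.)

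**Lemma 3.8.** *If $c^0,\dots,c^m$ are semismooth on average at $x$, then there is a good set with at most $n$ points.*

*Proof.* Fix $r\in(0,1)$. For $t\in\mathcal A$, let $\tilde h(d)$ be the average of $h_t$ over $\mathbb B_r(d)$. The function $\tilde h^j$ is continuously differentiable, and $\nabla\tilde h^j(d)$ is the average of $\nabla c^j(x+tu)$ over $u\in\mathbb B_r(d)$. Let $\hat d$ minimize the coercive, generally nonconvex function

$$\Theta_\rho\Big(C(x)+\big(\max\{a_j^Td,\tilde h^j(d)\}\big)_{j=0}^m\Big)+\tfrac12d^THd,\tag{3.5}$$

and set $\hat s^j:=\max\{a_j^T\hat d,\tilde h^j(\hat d)\}$.

The first term of (3.5) is the maximum of

$$\lambda^TC(x)+\sum_j\big[(\lambda^j-\mu^j)a_j^Td+\mu^j\tilde h^j(d)\big]$$

over $\lambda\in\Lambda_\rho$ and $0\le\mu\le\lambda$. This expression is affine in $(\lambda,\mu)$. The first-order condition at $\hat d$ therefore provides a single pair $(\lambda,\mu)$ with

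$$\Theta_\rho(C(x)+\hat s)=\lambda^TC(x)+\sum_j\big[(\lambda^j-\mu^j)a_j^T\hat d+\mu^j\tilde h^j(\hat d)\big],\tag{3.6}$$

$$-H\hat d=\sum_j\big[(\lambda^j-\mu^j)a_j+\mu^j\nabla\tilde h^j(\hat d)\big].\tag{3.7}$$

By (3.7), $\hat d$ is bounded independently of $r$ and $t$.

Let $G$ be the set of $u\in\mathbb B_r(\hat d)$ such that $x+tu\in\mathcal D$ and

$$|\nabla c^j(x+tu)^Tu-h_t^j(u)|\le r\quad\text{for all }j.$$

The balls $\mathbb B_r(\hat d)$ have fixed volume and stay in a fixed bounded set as $t$ varies. By Definition 3.4, we can thus choose $t\le r$ so small that $G$ fills at least a fraction $1-r$ of $\mathbb B_r(\hat d)$ and $x+tG\subset\operatorname{int}\mathbb B_\epsilon(x)$. Lipschitz continuity gives $h_t(\hat d)=\tilde h(\hat d)+O(r)$ and

$$\nabla c^j(x+tu)^T\hat d=\tilde h^j(\hat d)+O(r)\qquad\text{for all }u\in G\text{ and all }j.\tag{3.8}$$

Hence (3.2) holds for every finite $Y\subset x+tG$.

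Let $g$ be the average over $G$ of

$$g(u):=\sum_j\big[(\lambda^j-\mu^j)a_j+\mu^j\nabla c^j(x+tu)\big].$$

Equation (3.7) gives $g+H\hat d=O(r)$, while (3.6) and (3.8) give (3.4). Since $g\in\operatorname{conv}g(G)$, it is a convex combination of $\sum_j\lambda^ja_j$ and $g(u_1),\dots,g(u_n)$ for some $u_i\in G$. With $Y:=\{x+tu_1,\dots,x+tu_n\}$, each of these vectors lies in the convex set in (3.3), and so does $g$. Lemma 3.7 applies. ∎

**Lemma 3.9.** *There is always a good set with at most $n+m$ points.*

*Proof.* Let $\hat d$ minimize (2.1) with $s^j(d)$ replaced by $\max_{g\in\partial c^j(x)}g^Td$, and let $\hat s^j$ be this maximum at $\hat d$. Optimality provides $\lambda\in\Lambda_\rho$ and $g_j\in\partial c^j(x)$ such that $\hat g:=\sum_j\lambda^jg_j$ satisfies

$$\hat g=-H\hat d,\qquad\Theta_\rho(C(x)+\hat s)=\lambda^TC(x)+\hat g^T\hat d .$$

By [6, Theorem 2.5.1], $g_j$ is a convex combination of finitely many vectors $g_{ji}$, each a limit of gradients of $c^j$ at points of $\mathcal D$ tending to $x$.

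Consider the linear program of minimizing $T\ge0$ over $w_{ji}\ge0$ subject to

$$\sum_{j,i}w_{ji}\lambda^j(g_{ji}-a_j)=\hat g-\sum_j\lambda^ja_j,\qquad\sum_iw_{ji}\le T\quad(j=0,\dots,m).$$

It is feasible with $T=1$ and has $n+m+1$ constraints. A basic optimal solution has $T\le1$ and at most $n+m+1$ nonzero variables. Either $w=0$ or $T$ is among these, so at most $n+m$ of the $w_{ji}$ are nonzero.

For each nonzero $w_{ji}$, choose $y_{ji}\in\mathcal D$ with $\|\nabla c^j(y_{ji})-g_{ji}\|\le r$. Let $Y$ consist of these points, or of one point of $\mathcal D$ if $w=0$. We take all of them in $\operatorname{int}\mathbb B_\epsilon(x)$, and so close to $x$ that $\nabla c^l(Y)$ lies within $r$ of $\partial c^l(x)$ for every $l$. Then (3.2) holds for small $t$, and

$$g:=\sum_j\lambda^j\Big[a_j+\sum_iw_{ji}(\nabla c^j(y_{ji})-a_j)\Big]=\hat g+O(r)$$

satisfies (3.3) and (3.4). Lemma 3.7 applies. ∎

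*Proof of Theorem* 3.5. Consider a run with $f_*:=\inf_kf(x_k)>-\infty$. The nonnegative quantity $\rho_k(f(x_k)-f_*)+v(x_k)$ decreases by at least $\eta\alpha_k\Delta_k$ in iteration $k$. With (2.2) and (2.4), this gives

$$\sum_k\alpha_k\Delta_k<\infty,\qquad\sum_k\alpha_k\|d_k\|^2<\infty,\qquad\|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|.\tag{3.9}$$

(a) For $t\in\mathcal A$, let $E_{k,t}$ be the event that iteration $k$ reduces $\epsilon$ or has $\alpha_k\ge t$. Let $\pi_{k,t}$ be its probability conditional on everything that precedes the drawing of $Y_k$. By the conditional Borel–Cantelli lemma [8, section 4.3], outside one null set the following holds for all $t\in\mathcal A$: if $\sum_k\pi_{k,t}=\infty$, then $E_{k,t}$ occurs infinitely often.

Suppose that, on a run outside this null set, $\epsilon$ is eventually constant. Then $\rho$ is eventually constant and $\Delta_k>\nu\epsilon^2$ for large $k$. By (3.9), both $\sum\alpha_k$ and $\sum\alpha_k\|d_k\|$ are finite, so $x_k$ converges to some $x$. Along a subsequence, $H_k\to H$ and $\nabla c^j(x_k)\to a_j\in\partial c^j(x)$.

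Lemma 3.8 or 3.9 supplies a good set for these data. List it as $y_1,\dots,y_p$, with repetitions if necessary. The inequalities in (3.1) are strict. By continuity, there are $t\in\mathcal A$ and $\delta>0$ such that, for large $k$ in the subsequence, the balls $\mathbb B_\delta(y_i)$ lie in $\mathbb B_\epsilon(x_k)$, and $E_{k,t}$ occurs whenever the $i$th sample point falls in $\mathbb B_\delta(y_i)$ for each $i$. Thus $\pi_{k,t}\ge(\delta/\epsilon)^{np}$ for these $k$, and $E_{k,t}$ occurs infinitely often. This is impossible, since $\epsilon$ is eventually constant and $\alpha_k\to0$.

(b) Let $x$ be a cluster point. We first find a subsequence with $x_k\to x$ and $d_k\to0$, arguing as in [12]. If there is none, then for some $\delta>0$ we have $\|d_k\|\ge\delta$ for all large $k$ with $x_k\in\mathbb B_\delta(x)$. By (3.9), the steps taken from this ball have finite total length, which forces $x_k\to x$. But (a) and (2.2) show that $d_k\to0$ along the iterations that reduce $\epsilon$, a contradiction.

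Optimality of $d_k$ gives $H_kd_k+\sum_j\lambda_k^jg_{k,j}=0$. Here $g_{k,j}\in\operatorname{conv}\nabla c^j(\{x_k\}\cup Y_k)$, and $\lambda_k$ maximizes $\lambda^T(C(x_k)+s(d_k))$ over $\Lambda_{\rho_k}$. Take limits along a further subsequence. Since $\epsilon_k\to0$ and the subdifferentials are upper semicontinuous, we obtain the condition in Definition 3.3.

(c) If $\rho_*>0$, then every sufficiently late reduction of $\epsilon$ has $v(x_k)\le\theta$ and also reduces $\theta$. ∎

## 4. Counterexamples.

Call a Lipschitz function *a.e. affine* if it is affine near each point of an open set of full measure. Call an instance of (1.1) *deceptive* if its functions are a.e. affine, its constraints are negative everywhere, and $f$ has no Clarke stationary point. Such an instance satisfies Assumption 3.1. On it, $\rho$ never changes and no point is stationary for $\phi_\rho$, so a convergent run violates Theorem 3.5(b).

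Throughout this section, the parameters in step 1 other than $x_0$, and the bounds in Assumption 3.2, are arbitrary but fixed.

**Theorem 4.1.** *For every $n\ge3$ and $p\ge1$, there are a deceptive instance with $m=2^{p+2}+p+3$ and a starting point from which, for any matrices obeying Assumption* 3.2, *the iterates converge almost surely. The replacement in step* 5 *is never used.*

**Theorem 4.2.** *Let $n\ge3$, $m\ge2$, $p\le n+m-3$, and $H_k=I$. There are a deceptive instance, a set $\mathcal D$ as in Assumption* 3.1, *a starting point, and a choice of the replacement points in step* 5 *for which the iterates converge almost surely.*

Both proofs rest on the same device. Inactive constraints alter the subproblem according to where the sample fell, and steer the direction toward a steep piece of $f$ that the sample has missed.

### 4.1. Constraints that record the sample.

Let $M\ge2$ and $N:=2^M$. For $i\in\{0,\dots,N-1\}$, define $J(i)\subset\{1,\dots,M\}$ by $i=\sum_{j\in J(i)}2^{j-1}$. Call $i$ *light* if $|J(i)|\le M-2$.

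**Lemma 4.3.** *Let $U_i$, for light $i$, be disjoint open sets whose union $U$ has a null boundary, and let $b\in\mathbb R^n$ and $0<\tau<\|b\|$. There are negative a.e. affine functions $c^1,\dots,c^M$, constant outside $U$ and with finitely many gradient values, with the following property.*

*Let $x\notin\operatorname{cl}U$, let $Y$ be a finite set of points off the boundary of $U$ near which these functions are affine, and let $T(d)$ be their contribution to* (2.1). *Then there are $i,i'\in\{0,\dots,N-1\}$ such that*

(a) *$|Y\cap U|\ge|J(i)|$, and $Y\cap U_i=\emptyset$ if $i$ is light;*

(b) *$|T(d)-i(b^Td)_+-i'(-b^Td)_+|\le N\tau(1+\|d\|)$ for all $d$;*

(c) *if $b^Td>\tau(1+\|d\|)$, then every subgradient of $T$ at $d$ is within $N\tau$ of $ib$.*

*Proof.* Let $G_\pm:=\{\pm b+\tau e_l,\ \pm b-\tau e_l: l=1,\dots,n\}$, and let $G:=G_+\cup G_-$. Since $0\in\operatorname{int}\operatorname{conv}G$, the pyramid $(r+\min_{g\in G}g^T(y-z))_+$ is supported on a polytope of size proportional to $r$. By Vitali's theorem, almost all of $U_l$ is covered by disjoint such polytopes contained in $U_l$, with $r\le\tau/2$. The sum $\psi_l$ of the corresponding pyramids is a.e. affine, takes values in $[0,\tau/2]$, vanishes outside $U_l$, and has its gradients in $G$ on $U_l$.

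Start from $c^j=-2^{j-1}\tau$. For each light $l$, pick two indices $j\ne j'$ outside $J(l)$, add $2^{j-1}\psi_l$ to $c^j$, and subtract $2^{j'-1}\psi_l$ from $c^{j'}$. The resulting functions are negative.

Say that $y\in Y$ *marks* $j$ if $\nabla c^j(y)\in2^{j-1}G_+$. A point of $U_l$ marks exactly one index, which is outside $J(l)$. A point outside $U$ marks none. Define $i$ by letting $J(i)$ be the set of marked indices, and define $i'$ in the same way from $G_-$. This gives (a).

The $j$th term of $T$ is $2^{j-1}(\max_g g^Td-\tau)_+$, where $g$ ranges over $0$ and the vectors of $G$ sampled for $c^j/2^{j-1}$. Summing gives (b). Under the condition in (c), the unmarked terms vanish near $d$, and in the marked terms only vectors of $G_+$ are active. ∎

### 4.2. Failure of every fixed sample size.

Let $n=3$, $M:=p+2$, and $N:=2^M$. In this subsection, the subscripts $i,l,s$ range over $\{0,\dots,N-1\}$. Put

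$$\bar d_i:=(i,\tfrac12i^2,1),\qquad\omega_i:=(4i,-4,1-2i^2),\qquad u:=\frac1N\sum_i\bar d_i .$$

Then $\omega_i^T\bar d_l=1-2(i-l)^2$ and $\omega_i^Tu<0$. Let $W(x):=\max\{0,\max_i\omega_i^Tx\}$.

We first construct a function that blocks all long steps along the directions $\bar d_i$.

**Lemma 4.4.** *There are $\sigma>0$, $\delta\in\mathcal A\cap(0,1)$, a discrete set $X=\{z(\kappa):\kappa\in\{0,1,2,\dots\}^N\}$ with countable compact closure, and an a.e. affine function $w$ with gradients in $\{0,\omega_0,\dots,\omega_{N-1}\}$, such that, with $\alpha_i(\kappa):=\delta^{i+N\kappa_i}$,*

(a) *$w$ is constant near each $z(\kappa)$;*

(b) *$z(\kappa)+\alpha_i(\kappa)\bar d_i=z(\kappa+e_i)$ and $w(z(\kappa+e_i))<w(z(\kappa))$;*

(c) *$w(z(\kappa)+\alpha\bar d_i)\ge w(z(\kappa))+\sigma\alpha$ for all $\alpha\ge\alpha_i(\kappa)/\gamma$.*

*Proof.* Let $\beta:=(1-\gamma)/4$, and let $\delta\in\mathcal A$ be small. For $\kappa$ in the countable compact space $\{0,1,\dots,\infty\}^N$, put $t_i(\kappa):=\alpha_i(\kappa)/(1-\delta^N)$, with $\delta^\infty=0$, and

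$$z(\kappa):=-\sum_it_i(\kappa)\bar d_i,\qquad h(\kappa):=\beta\sum_it_i(\kappa),\qquad r(\kappa):=\delta\min_it_i(\kappa).$$

These functions of $\kappa$ are continuous. Define

$$w(x):=\min_{\kappa'}\big\{h(\kappa')+W\big(x-z(\kappa')+r(\kappa')u\big)\big\}.\tag{4.1}$$

The function $w$ is Lipschitz. For each $x$ there is $\omega\in\{0,\omega_0,\dots,\omega_{N-1}\}$ such that $w(x)-\omega^Tx$ lies in the countable compact set $Z_\omega:=\{h(\kappa')+\omega^T(r(\kappa')u-z(\kappa'))\}$. Thus the closed sets $\{x:w(x)-\omega^Tx\in Z_\omega\}$ cover $\mathbb R^3$, and any two of them meet within a countable union of planes. Each point off these intersections has a ball around it that lies in just one of the sets. On that ball, $w(x)-\omega^Tx$ is continuous with countable range, hence constant. So $w$ is a.e. affine with the stated gradients.

Let $\kappa$ have finite entries and let $\kappa'$ be arbitrary. Set $\mu_s:=t_s(\kappa)-t_s(\kappa')$ and $\mu:=\max_s|\mu_s|$. We claim that, if $\alpha=0$ or $\alpha\ge\alpha_i(\kappa)/\gamma$, then

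$$h(\kappa')+W\big(z(\kappa)+\alpha\bar d_i-z(\kappa')+r(\kappa')u\big)\ge h(\kappa)+\sigma(\alpha+\mu),\qquad\sigma:=\frac\beta{8N^2}.\tag{4.2}$$

This is clear if $\alpha=\mu=0$, so assume otherwise. A nonzero $|\mu_s|$ lies in $[\delta^e,\delta^e/(1-\delta^N)]$, where $e=s+N\min\{\kappa_s,\kappa'_s\}$. These exponents are distinct for distinct $s$. Hence, if $|\mu_s|=\mu$, all the other $|\mu_l|$ are at most $2\delta\mu$. Also, $r(\kappa')\le2\delta\mu$ if $\kappa'\neq\kappa$, and $r(\kappa')\le2\delta\alpha$ if $\kappa'=\kappa$. Up to an error $O(\delta)(\alpha+\mu)$, with a constant depending only on $N$, the left side of (4.2) therefore exceeds $h(\kappa)$ by

$$R:=W(\alpha\bar d_i-\mu_s\bar d_s)-\beta\mu_s .$$

If $\alpha=0$, then $i$ plays no role and we take $i\ne s$. We bound $W$ below using $\omega_i$, in three cases.

- If $\mu_s\le0$, then $R\ge(\alpha-2N^2\mu)_++\beta\mu\ge\beta\alpha/(4N^2)+\beta\mu/2$.
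- If $\mu_s>0$ and $s\ne i$, then $R\ge\alpha+(1-\beta)\mu$.
- If $\mu_s>0$ and $s=i$, then $\mu\le t_i(\kappa)\le(1+\gamma)\alpha/2$ for small $\delta$, so $R\ge\alpha-(1+\beta)\mu\ge\beta\alpha$.

In every case $R\ge2\sigma(\alpha+\mu)$, which proves (4.2) for small $\delta$.

Taking $\alpha=0$ shows that $w(z(\kappa))=h(\kappa)$, and (b) and (c) follow. For $\kappa'\ne\kappa$ we have $\mu\ge\min_s\alpha_s(\kappa)>0$. So, near $z(\kappa)$, the minimum in (4.1) is attained only at $\kappa$. That term is constant near $z(\kappa)$ because $r(\kappa)>0$ and all $\omega_i^Tu<0$, which gives (a). Finally, the third coordinates of $z(\kappa)$ and $z(\kappa')$ differ by $|\sum_s\mu_s|\ge\mu/2$ for small $\delta$, so $X$ is discrete. ∎

*Proof of Theorem* 4.1. First let $n=3$. With large constants $\Gamma,K,P$ to be chosen, set

$$F:=\Gamma(0,1,-2N^2),\qquad b:=\Gamma(-1,0,N+1),\qquad\rho f(x):=F^Tx+Kw(x).$$

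Every gradient of $\rho f$ has inner product at most $F^Tu<0$ with $u$, so $f$ has no stationary point.

Let $U_i$ be the open set where $w$ is locally affine with gradient $\omega_i$. These sets have null boundaries, and their closures miss $X$. Take $c^1,\dots,c^M$ from Lemma 4.3 with $\tau=1$.

The pyramid $Q:=\operatorname{conv}\{-u,\bar d_0,\dots,\bar d_{N-1}\}$ has $N+1$ facets and contains $0$ in its interior. Write $Q=\{d:E_j^Td\le1,\ j=0,\dots,N\}$. Choose disjoint closed cubes centered at the points $z\in X$, with half-widths $r_z$. On each cube put $\chi(x):=\tau'(r_z-\|x-z\|_\infty)$, where $\tau'>0$ is so small that $\chi\le\frac12$ and $\tau'\|\bar d_i\|<1$ for all $i$. Add the $N+1$ constraint functions

$$P\big(\operatorname{median}\{-\chi(x),\,E_j^T(x-z),\,\chi(x)\}-1\big),\qquad j=0,\dots,N,$$

extended by $-P$ outside the cubes. They are negative, and they are a.e. affine because $X$ has countable closure. At each point of $X$, the $j$th one has value $-P$ and gradient $PE_j$, and its other gradients have norm at most $P\tau'$. We now have a deceptive instance with $M+N+1$ constraints. Let $\mathcal D$ be the set of points off the boundaries of the $U_i$ near which all its functions are affine. Then $X\subset\mathcal D$.

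Suppose $x_k=z(\kappa)$, and let $i$ be given by Lemma 4.3. Since $|J(i)|\le p=M-2$, the index $i$ is light, so $Y_k$ misses $U_i$. All other $\omega_l$ satisfy $\omega_l^T\bar d_i<0$. Near $\bar d_i$, the model is therefore

$$q(d)=\phi_\rho(x_k)+F^Td+T(d)+P\sum_j(E_j^Td-1)_++\tfrac12d^TH_kd.\tag{4.3}$$

The numbers

$$(F+ib)^T\bar d_l=\Gamma\big(\tfrac12(l-i)^2-\tfrac12i^2+i(N+1)-2N^2\big)$$

are negative and are smallest only at $l=i$. Thus $-(F+ib)/\Gamma$ is interior to the normal cone of $Q$ at $\bar d_i$. Also $b^T\bar d_i\ge2\Gamma$, so Lemma 4.3(c) applies for large $\Gamma$. It follows that, for large $\Gamma$, the vector $-(F+g+H_k\bar d_i)$ lies in that normal cone for all $g\in\partial T(\bar d_i)$ and all admissible $H_k$. These vectors are bounded, so for large $P$ they are combinations of the active $E_j$ with coefficients in $[0,P]$. By (4.3) and convexity, $d_k=\bar d_i$.

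Choose $K$ with $K\sigma>\max_l|F^T\bar d_l|$. If step 5 is reached, Lemma 4.4(c) shows that every $\alpha\in\mathcal A$ larger than $\alpha_i(\kappa)$ is rejected. The step $\alpha_i(\kappa)$ is accepted, by Lemma 4.4(b) and the bound $\Delta_k\le-F^Td_k$. Hence $x_{k+1}$ is $z(\kappa)$ or $z(\kappa+e_i)$. Starting from $z(0)$, the iterates stay in $X$, the step sizes are summable, and $\{x_k\}$ converges.

For $n>3$, let the functions ignore the extra variables. Minimizing the model over these variables replaces $H_k$ by a Schur complement with the same bounds, so the first three coordinates behave as above. The others converge because $\{d_k\}$ is bounded and $\sum\alpha_k<\infty$. ∎

### 4.3. Near sharpness of the bound $n+m$.

*Proof of Theorem* 4.2. Let $M:=m$, $N:=2^m$, $F:=-2e_1-e_n$, and $b:=(e_n-e_2)/N$. For $0\le i<N$, we have $-(F+ib)=y_i+h_ie_n$, where $y_i:=2e_1+(i/N)e_2$ and $h_i:=1-i/N$. With $\hat y_i:=y_i/\|y_i\|$, define

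$$\bar d_i:=\tfrac12(\|y_i\|+h_i)(\hat y_i+e_n),\qquad\omega_i:=\tfrac12(\|y_i\|-h_i)(\hat y_i-e_n).$$

Then

$$F+ib+\bar d_i+\omega_i=0,\quad\omega_i^T\bar d_i=0,\quad b^T\bar d_i>0,\quad\omega_i^Te_n<0,\quad\omega_i^T\bar d_l<0\ \ (l\ne i).\tag{4.4}$$

For light $i$, let $\Omega_i:=\{\omega_i\}$. Otherwise let $\Omega_i$ be a basis of $\bar d_i^\perp$ with mean $\omega_i$, so close to $\omega_i$ that its $n-1$ members satisfy the last two inequalities in (4.4). Let $\Omega$ consist of all these vectors together with $-Le_n$, where $L$ exceeds all their norms. Put $W(x):=\max\{0,\max_{\omega\in\Omega}\omega^Tx\}$, and note that $W(e_n)=0$.

For $\delta\in[\frac12,1)$, let $\psi:[0,\infty)\to[0,\infty)$ be continuous with $\psi(0)=0$, with slope one on the middle third of each interval $[L\delta^{l+1},L\delta^l]$, $l\in\mathbb Z$, and with slope zero elsewhere. Then $\psi(L\delta^l)=L\delta^l/3$ and $\psi(t)\ge t/6$. Define

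$$\rho f(x):=F^Tx+K\psi(W(x)).$$

All gradients of $\rho f$ have last coordinate at most $-1$. Take the constraints from Lemma 4.3, with $U_i$ the set where $\rho f$ is locally affine with gradient $F+K\omega_i$. The instance is deceptive. We choose $\delta$, then $K$, then $\tau$ below.

*The directions.* Suppose $x_k=-re_n$ with $r=\delta^l$. Near this point $\rho\nabla f=F$. Let $S$ be the set of $\omega\in\Omega$ for which the gradient $F+K\omega$ was sampled, and let $i,i'$ be as in Lemma 4.3. We claim that $\Omega_i\not\subset S$. For light $i$, this is Lemma 4.3(a). Otherwise at least $m-1$ sample points lie in $U$, which leaves at most $n-2$ points to detect the $n-1$ members of $\Omega_i$.

The direction $d_k$ minimizes

$$F^Td+K\max_{\omega\in S\cup\{0\}}\omega^Td+T(d)+\tfrac12\|d\|^2.$$

In particular $\|d_k\|\le2\|F\|<5$. By Lemma 4.3(b) and strong convexity, as $K\to\infty$ and $\tau\to0$ this minimizer tends to the solution $d_*$ of

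$$\min_d\ F^Td+i(b^Td)_++i'(-b^Td)_++\tfrac12\|d\|^2\quad\text{s.t.}\quad\omega^Td\le0\ \ (\omega\in S).\tag{4.5}$$

The convergence is uniform over the finitely many triples $(i,i',S)$ and does not involve $\delta$.

If $S$ is replaced by $\Omega$ in (4.5), the solution is $\bar d_i$, by (4.4). So $W(d_*)=0$ would imply $d_*=\bar d_i$. The optimality conditions of (4.5) would then place $\omega_i$ in the cone generated by $S\cap\Omega_i$, which is impossible since $\Omega_i$ is linearly independent with mean $\omega_i$. Thus $W(d_*)>0$. The optimality conditions also give $e_n^Td_*\ge1-i/N>0$. Consequently there is $\sigma>0$, independent of $\delta$, such that for large $K$ and small $\tau$,

$$W(d_k)\ge\sigma,\qquad e_n^Td_k\ge\sigma,\qquad\tfrac12\sigma^2\le\Delta_k\le-F^Td_k\le12.\tag{4.6}$$

*The step sizes.* If $\alpha/r$ is small enough, then $W(x_k+\alpha d_k)=L(r-\alpha e_n^Td_k)\le W(x_k)$, so $\alpha$ satisfies (2.3). On the other hand, sublinearity gives $W(x_k+\alpha d_k)\ge\alpha\sigma$. For $\alpha\ge4Lr/\sigma$, the value of $\psi\circ W$ therefore rises by at least $\alpha\sigma/12$, and $\alpha$ is rejected if $K$ is large. So, for small $r$, step 5 yields

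$$C_1r\le\alpha_k\le C_2r,$$

with positive constants independent of $\delta$, $K$, and $\tau$.

*The replacement.* Fix $\delta$ with $1-\delta\le2C_1\sigma$. The point $\delta x_k=x_k+(1-\delta)re_n$ then satisfies

$$\|x_k+\alpha_kd_k-\delta x_k\|\le\alpha_k\|d_k\|,$$

since this inequality is equivalent to $(1-\delta)r\le2\alpha_ke_n^Td_k$. By (4.6), $\epsilon$ stays above a positive constant. Starting at $x_0=-\delta^{l_0}e_n$ with $l_0$ large, we thus have $\alpha_k\le\epsilon$, and $\delta x_k$ satisfies (2.4). For large $K$ it also satisfies (2.3), because

$$\rho f(x_k)-\rho f(\delta x_k)\ge KL(1-\delta)r/3>12C_2r\ge\alpha_k\Delta_k .$$

Only finitely many directions can occur, and none is a multiple of $e_n$, by (4.6). The possible trial points $-\delta^le_n+\alpha d$, with $l\ge l_0$ and $\alpha\in\mathcal A\cap[C_1\delta^l,C_2\delta^l]$, therefore form a countable set that accumulates only at $0$ and contains no point $-\delta^{l'}e_n$. Let $\mathcal D$ be the set where all functions are locally affine, less these points, the origin, and the boundary of $U$. Every execution of step 5 then calls for a replacement, and we choose $x_{k+1}=\delta x_k$. The iterates converge to $0$. ∎

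## 5. A comparison with independent sampling.

Independent samples can themselves be a handicap, since progress may require many of them to be lucky at the same time.

**Proposition 5.1.** *Let $n=3$, $p\ge3$, $H_k=I$, and $\nu\epsilon_0^2<1/32$. There are a convex piecewise linear function $h$ and a point $x_0\in B:=\mathbb B_{\epsilon_0}(0)$ with the following properties, for every $m\ge1$, when $f=0$ and $c^1=\dots=c^m=h/m$.*

(a) *The ball $B$ contains no stationary point.*

(b) *With a shared sample (and a replacement rule independent of $m$), the iterates leave $B$ almost surely, at a time whose distribution does not depend on $m$.*

(c) *With an independent sample of size $p$ for each function, $x_0,\dots,x_k$ all lie in $B$ with probability at least $1-ke^{-m/32}$.*

*Proof.* Let $\sigma:=\eta/32$ and

$$h(x):=A+\max\{48p|x^1|+x^2,\ |x^3|+\sigma x^2\},$$

where superscripts denote coordinates. Take $A$ so large that $h$ exceeds the square of its Lipschitz constant on $B$. Every subgradient of $h$ has second coordinate at least $\sigma$, which gives (a). With a shared sample, neither the model nor the penalty function depends on $m$, so (b) follows from Theorem 3.5.

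Now sample independently, and suppose $x_k\in B$ and $\epsilon=\epsilon_0$. By the choice of $A$, we have $\Delta_k=\frac12\|d_k\|^2$ and $-d_k=\frac1m\sum_jg_j$, where $g_j$ is a convex combination of $\nabla h(x_k)$ and the gradients of $h$ sampled for $c^j$.

Within $\mathbb B_{\epsilon_0}(x_k)$, the second term of the maximum is active only in the slab $|x^1|\le\epsilon_0/(12p)$, which has probability at most $1/(8p)$. By Hoeffding's inequality, with probability at least $1-e^{-m/32}$, at most $m/4$ constraints have a sample point in the slab.

On this event, let $\mu$ be the total weight of the gradients $(\pm48p,1,0)$ in $-d_k$. If $\mu\ge\frac14$, the second coordinate of $-d_k$ is at least $\frac14$. Otherwise, the constraints that missed the slab put weight more than $\frac12$ on $\nabla h(x_k)$, which must be one of $(0,\sigma,\pm1)$, while the other of these two vectors has weight at most $\frac14$. In both cases $\|d_k\|\ge\frac14$. So $\epsilon$ is not reduced, and

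$$h(x_k)-h(x_{k+1})\ge\tfrac12\eta\alpha_k\|d_k\|^2\ge2\sigma\|x_{k+1}-x_k\|.$$

The nonnegative function $\tilde h(x):=h(x)-A-\sigma x^2$ therefore decreases by at least $\sigma\|x_{k+1}-x_k\|$. Choose $x_0\in\mathcal D$ with $\|x_0\|+\tilde h(x_0)/\sigma\le\epsilon_0$. The iterates stay in $B$ for as long as the event above keeps occurring, and a union bound gives (c). ∎

## 6. Conclusion.

Under Assumptions 3.1 and 3.2, SQP-GS keeps its convergence guarantee with a single sample of $n$ points whenever the problem functions are semismooth on average. For such problems, the number of points at which functions must be differentiated need not grow with the number of constraints. For the full Lipschitz class, the caution expressed in [7] is justified: when $n\ge3$, the size of a shared sample must depend on $m$.

Two quantitative questions remain. For $n\ge3$ and $m\ge2$, if every choice allowed in Algorithm 2.1 must be covered, the least sufficient sample size is $n+m-2$, $n+m-1$, or $n+m$, and we have not determined which. For runs that never replace an iterate, our lower bound is only logarithmic in $m$, and we do not know whether it can be made linear.
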